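# Compressive Sensing on Kalman Filtered Covariances: A Sharp Fourth-Root Law for Tracking the Support of a Sparse Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $S$-sparse signal of length $m$ is observed through a fixed $n\times m$ matrix in Gaussian noise. Its nonzero entries are independent Gaussian random walks. Every $d$ frames, one uniformly random index leaves the support and another enters. We find how many measurements are needed to follow the support causally, with an arbitrarily small expected fraction of errors. Put $k=S/\sqrt d$. For fixed variances, $d\to\infty$, $k\ge\log^{12}m$ and $S\le m^{1-c}$, the threshold is
$$n^2=\tfrac{8\sqrt2}{3}\,k\log(m/k).$$
Above it, a polynomial-time filter with a suitably designed random matrix succeeds at all times after a burn-in, without knowing the initial support. Below it, every causal estimator makes a constant fraction of errors, for every matrix. Thus $n$ falls like $d^{-1/4}$ and can be far smaller than $\sqrt S$. For first-order autoregressive or independent amplitudes, we locate the threshold for $n$ within a factor $2^{1/4}$. All results concern the support, not the amplitudes.

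### A. Notation and Problem Definition

As in the KF-CS paper [1], a prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $\le$ between symmetric matrices is the semidefinite order. We write $\langle B_1,B_2\rangle=\operatorname{tr}(B_1'B_2)$, with norm $\|\cdot\|_F$. The symbol $\triangle$ is symmetric difference, $\mathcal I$ is mutual information, and logarithms are natural.

At frame $t=0,1,\dots$ we observe
$$y_t=Ax_t+w_t,\qquad w_t\sim\mathcal N(0,\sigma_{obs}^2I). \tag{1}$$
The $n\times m$ matrix $A$ has unit-norm columns and does not vary with $t$. The noise is independent over time and independent of the signal. The support of $x_t$ is $N_t$. It has size $S$ and changes once every $d$ frames (Section I-A). We want an estimate $\hat N_t$, computed from $y_0,\dots,y_t$, for which $\mathbb E|\hat N_t\triangle N_t|/S$ is small.

*Definition 1 (Define $k,\kappa,n_*$):*
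$$k:=S/\sqrt d,\qquad \kappa:=8\sqrt2/3,\qquad n_*^2:=\kappa\,k\log(m/k). \tag{2}$$

*Assumption 1:* Limits are taken as $m\to\infty$. The variances and the correlation coefficient of the model are fixed. For a fixed $c>0$,
$$d\to\infty,\qquad k\ge\log^{12}m,\qquad S\le m^{1-c}. \tag{3}$$

In particular $k=o(S)$, $d\le S^2$, and $\log(m/k)$ has order $\log m$. Implied constants may depend on all fixed parameters, except that the constant in $O(1/L)$ below is absolute.

### B. Earlier Work and Contribution

Recursive sparse recovery rests on the idea that slow support change should save measurements. The stability theorem of [1] shows that KF-CS follows the support under additions only, bounded noise and exact initialization. Each addition must be detected before the next occurs. The theorem also assumes $\delta_{2S}<\sqrt2-1$, which forces $n\gtrsim S\log(m/S)$ however large $d$ is. Later guarantees for modified-CS allow deletions but still use restricted isometry of order at least $S$ [2], [3]. Subspace tracking [4] needs $n>S$.

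A constant support can be found from fewer measurements by using the covariance of the data [5]. With a fixed random matrix and enough frames, $n^2\gtrsim S\log^2(m/S)$ suffices [6]. These guarantees stop near $n=\sqrt S$, where the covariance has as many entries as the support. Smaller $n$ is possible if a new matrix is drawn for every frame [7], which (1) excludes.

We show that the relevant sparsity is $k=S/\sqrt d$, the order of the number of changes that are still unresolved at a given time. Theorems 1 and 2 give matching bounds, including the constant for random walks. To my knowledge, neither this dependence on $d$ nor a converse over all matrices was known.

Several ingredients are borrowed:

- Testing Kalman filter residuals for a step goes back to Willsky and Jones [8].
- Unequal powers with successive decoding come from sparse superposition codes [9].
- Lemma 1 uses a decoupling argument of the kind in [10].
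- Lemma 2 uses the Gaussian small-ball idea of [1, Lemma 1].
- Lemma 4 is a regularized form of the reweighting in [11].
- Bounding information by a filtering error is in the spirit of Duncan [12].

## I. Kalman Filtered Covariances

### A. Signal Model

***Signal Model** 1:* Fix $\phi\in[0,1]$ and $\sigma_{sys},\sigma_{sys,0},\sigma_{obs}>0$. *Epoch* $e$ consists of the frames $ed,\dots,ed+d-1$. During it the support is $N[e]$.

1) $N[0]$ is a uniformly random set of size $S$.
2) $N[e]$ is obtained by deleting a uniform element of $N[e-1]$ and adding a uniform element of $N[e-1]^c$. We call these the two *events* of epoch $e$, with signs $-$ and $+$.
3) Initial and newly added coefficients are $\mathcal N(0,\sigma_{sys,0}^2)$.
4) A continuing coefficient obeys $(x_t)_i=\phi(x_{t-1})_i+(\nu_t)_i$, where $(\nu_t)_i\sim\mathcal N(0,\sigma_{sys}^2)$.

All draws are independent. The case $\phi=1$ is the random walk model of [1], with one addition and one deletion at each change time. The case $\phi=0$ has independent amplitudes, as in activity detection. Put $\chi=1$ if $\phi=1$, and $\chi=2$ otherwise.

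For epochs $e_1<e_2$ and large $m$,
$$\Pr(\text{the same index has an event at }e_1\text{ and the opposite event at }e_2)\le 2/S. \tag{4}$$

Define the residual $r_t=y_t-\phi y_{t-1}$. Call $t$ *clean* if it is not a multiple of $d$. For clean $t$,
$$r_t=A_{N_t}(\nu_t)_{N_t}+w_t-\phi w_{t-1}. \tag{5}$$
Each event therefore makes a rank-one step in the covariance of the residual. The algorithm searches for these steps.

### B. The Measurement Matrix

Fix $\epsilon>0$ and take $n=\lceil((1+\epsilon)\sqrt\chi)^{1/2}n_*\rceil$. Any further rows are set to zero. Let $L\ge10$ be an integer that depends only on $\epsilon$.

Give each index $i$ an independent uniform *class* $c_i\in\{1,\dots,L^2\}$ and a *power* $u_i=u(c_i)$, where
$$u(\ell)=\frac{3\sqrt{\ell+L}}{2L}\le2 .$$
Direct summation gives
$$\mathbb E u_i\le1+\frac2L,\qquad \mathbb E\big[u_i^2\mathbf 1\{c_i\le\ell\}\big]\le\Big(1+\frac1L\Big)\frac29u(\ell)^4. \tag{6}$$

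Use $n_1=\lfloor(1-1/L)n\rfloor$ *main* rows, $n_2=n-n_1-1$ *pilot* rows, and one row that only normalizes the columns. With independent uniform sign vectors $\xi_i\in\{\pm1\}^{n_1}$ and $\tilde\xi_i\in\{\pm1\}^{n_2}$, column $i$ is
$$a_i=\tfrac12\Big(\sqrt{u_i/n_1}\,\xi_i',\ \ \sqrt{u_i/n_2}\,\tilde\xi_i',\ \ \sqrt{4-2u_i}\Big)'.$$

Split the clean frames of each epoch into $d_1=\lfloor(1-1/L)d\rfloor$ main frames and $d-1-d_1$ pilot frames. Multiply all residuals by $2/\sigma_{sys}$. Let $C_e$ be the average of $r_tr_t'$ over the main frames of epoch $e$, restricted to the main rows, with its diagonal set to zero. By (5),
$$\mathbb E[C_e\mid A,\text{supports}]=\sum_{i\in N[e]}u_ib_i,\qquad b_i:=\frac{\xi_i\xi_i'-I}{n_1},\qquad \|b_i\|_F^2=1-\frac1{n_1}.$$
Define $\tilde C_e$ and $\tilde b_i$ in the same way from the pilot frames and pilot rows. Given the supports and classes, the main quantities are independent of the pilot quantities.

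### C. The Algorithm

Locally, $C_e$ behaves like a matrix-valued random walk observed in noise. The steady-state Kalman filter for such a walk is an exponential average. We subtract the filter that runs forward to epoch $s$ from the one that runs backward to $s$, and truncate both. For class $\ell$, put
$$W_\ell=\frac{3k}{\sqrt{2\chi}\,u(\ell)^2},\qquad H_\ell(\tau)=\big(e^{-|\tau|/W_\ell}-e^{-L}\big)_+,\qquad h_\ell(\tau)=H_\ell(\tau)-H_\ell(\tau+1).$$
Then
$$\sum_\tau H_\ell(\tau)^2\le W_\ell+1,\qquad \sum_\tau h_\ell(\tau)^2\le\frac{W_\ell+2}{W_\ell^2},\qquad |h_\ell|\le\frac1{W_\ell}. \tag{7}$$

The *test* $(\ell,s)$ uses $Z=\sum_\tau h_\ell(\tau)C_{s+\tau}$ and its pilot version $\tilde Z$. We have $Z=\sum_i\beta_iu_ib_i+\Xi$, where $\Xi$ is centered given $A$ and the supports, and
$$\beta_i=\sum_\tau h_\ell(\tau)\mathbf 1\{i\in N[s+\tau]\}=\sum_{\text{events of }i}\pm H_\ell(e-s)\in[-1,1]. \tag{8}$$
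In the last sum, $e$ and $\pm$ are the epoch and sign of the event.

Given a list $T$ of indices already found, define
$$p_j=\frac{\langle\tilde b_j,\tilde Z\rangle}{u_j},\qquad X_i=\frac1{u_i}\Big\langle b_i,\ Z-\sum_{j\in T}\hat\beta_ju_jb_j\Big\rangle, \tag{9}$$
where $\hat\beta_j$ is $p_j$ clipped to $[-1,1]$.

Let $M=\lceil LW_1\rceil+1$. A *block* has a center $o$ that is a multiple of $M$, nested intervals of epochs $\mathcal J_\ell=[o-\ell M,o+\ell M]$, and window $\mathcal J=\mathcal J_{L^2+1}$. All of $W_\ell$, $M$ and $|\mathcal J|$ have order $k$. Choose a grid $G_\ell\subset\mathcal J_\ell$ of $O(1)$ epochs that comes within $W_\ell/(2L)$ of every point of $\mathcal J_\ell$. Then
$$\max_{s\in G_\ell}H_\ell(e-s)\ge1-1/L\quad\text{for all }e\in\mathcal J_\ell. \tag{10}$$

***Cov-KF-CS Algorithm** 1:* Fix an integer $R\ge1$. Run steps 1–3 whenever the window of a block has been fully observed.

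1) *Deletions.* Start with $T=\emptyset$. If $\phi=1$, then for each $e\in\mathcal J$:
   - compute $\hat\imath_e=\arg\max_j|\xi_j'r_{ed}|$ on the main rows;
   - put $\hat\imath_e$ in $T$ and issue the report $(\hat\imath_e,-,e)$.
2) *Detection, strongest class first.* For $\ell=L^2,\dots,1$:
   - for each $s\in G_\ell$ and each $i\notin T$ of class $\ell$, compute (9);
   - issue the report $(i,\operatorname{sign}p_i,s)$ if $|p_i|\ge1-2/L$ (the *pilot condition*) and $|X_i|\ge1-5/L$;
   - after all $s\in G_\ell$ are done, add the reported indices to $T$.
3) *Safeguard.* If $|T|>3|\mathcal J|$, withdraw all reports of this block.
4) *Output.* During epoch $E$, use the finished blocks with $o\ge E-RS$. Let $\hat N_t$ consist of the indices whose report with the latest epoch is positive. Break ties arbitrarily.

*Remark 1:* The cost is $O(n^2)$ per frame, $O(mn)$ per epoch and $O(mn^2)$ per block. The memory does not grow with $t$. The algorithm uses $S,d,\phi,\sigma_{sys}$ and the change times, but not $N_0$.

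## II. Support Error Stability

Signal Model 1 and Assumption 1 are in force throughout. All proofs are in the Appendix.

### A. The Stability Result

The first lemma keeps the mistakes of one stage from spreading in the next. It is uniform over sets, so the mistakes may depend on the matrix.

*Lemma 1:* With probability $1-o(1)$ the following holds, with an absolute constant $C$. For every $1\le q\le n_1^2/\log^2m$, all disjoint sets $D,D^\circ$ of size at most $q$, and all $|z_j|\le1$,
$$\sum_{i\in D^\circ}\Big|\Big\langle b_i,\sum_{j\in D}z_jb_j\Big\rangle\Big|\le\frac{Cq^{3/2}\log m}{n_1}.$$

A random walk is usually large when it is deleted, so its deletion is visible in a single frame.

*Lemma 2:* Let $\phi=1$ and let $A$ satisfy Lemma 1. Uniformly in $e\ge S$, the probability that $\hat\imath_e$ is not the deleted index is $o(1/\log^2m)$.

*Lemma 3:* Let $L$ be large enough in terms of $\epsilon$. With probability $1-o(1)$ over $A$, the following holds uniformly over blocks with $\mathcal J\subset[S,\infty)$. There is a random exceptional set $\mathcal E$ with $\mathbb E[|\mathcal E|\mid A]=o(k)$ such that, for every $i\notin\mathcal E$:

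1) every report $(i,\pm,s)$ is within $M$ of an event of $i$ in $\mathcal J$ that has the same sign;
2) if $i$ has exactly one event in $\mathcal J$, and this event lies in $\mathcal J_1$, then $i$ is reported.

***Theorem 1 (Stability):*** Fix $\epsilon>0$ and an integer $R\ge1$, and suppose that
$$n^2\ge(1+\epsilon)\sqrt\chi\;n_*^2 .$$
With probability $1-o(1)$, the matrix of Section I-B is such that Algorithm 1 satisfies
$$\sup_{t\ge(R+2)Sd}\mathbb E\big[|\hat N_t\triangle N_t|\ \big|\ A\big]\le\big(e^{-R}+o(1)\big)S .$$

### B. The Converse

Now let $A$ be any matrix with unit-norm columns $a_i$. We first assign powers to its columns. In this subsection and its proofs, $u_i$ refers to these powers.

*Lemma 4:* Let $\varrho>0$ and $0<\theta<1$. There are weights $\omega_i\in(0,1]$ such that, with
$$\Sigma=\varrho I+\frac Sm\sum_i\omega_ia_ia_i',\qquad u_i=\frac Sn\,\omega_i\,a_i'\Sigma^{-1}a_i,$$
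we have $0<u_i\le1/\theta$ and $\frac1m\sum_iu_i\le1$. Moreover, $u_i=1/\theta$ whenever $\omega_i<1$.

Order the columns so that $u_1\le\dots\le u_m$, placing those with $\omega_i<1$ last. There are at most $\theta m$ of these. The next lemma says that successful tracking requires enough power in every group of weakest columns.

*Lemma 5:* Fix $0<\epsilon<1$, and put $\theta=\epsilon/16$ and $n=\lfloor\sqrt{1-\epsilon}\,n_*\rfloor$. For large $m$ there is $\varrho>0$ with the following property. Suppose that, for some $A$ and some $t\ge Sd$, an estimator based on $N_0,y_0,\dots,y_t$ has $\mathbb E|\hat N_t\triangle N_t|<\theta^2S/2$. Then for all $p\in[3\theta,1-\theta]$,
$$\mu_p:=\frac1m\sum_{i\le pm}u_i^2\ \ge\ a^2(p-3\theta)^2,\qquad a:=\frac{4(1-3\theta)^3}{\kappa(1-\epsilon)} .$$

These requirements turn out to be incompatible with average power at most one.

***Theorem 2 (Converse):*** Fix $0<\epsilon<1$ and suppose that $n^2\le(1-\epsilon)n_*^2$. For all large $m$, every matrix $A$, every $t\ge Sd$, and every estimator based on $N_0,y_0,\dots,y_t$,
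$$\mathbb E|\hat N_t\triangle N_t|\ge\epsilon^2S/512 .$$

### C. Discussion

For random walks $\chi=1$, so under Assumption 1 the two theorems meet at
$$n_*\approx1.94\;d^{-1/4}\sqrt{S\log(m\sqrt d/S)} .$$
Unlimited computation and an optimized matrix cannot lower this threshold. If $d\gg\log^2m$, then $n_*^2=o(S)$. At the slowest rate allowed by (3), $n_*$ is polylogarithmic in $m$, even if $S$ is a power of $m$.

The algorithm's delay has order $S\sqrt d$ frames. This is much longer than the time $d$ between changes and much shorter than the mean lifetime $Sd$ of a coefficient. Unlike in [1], many changes are pending at once.

The results have three limitations.

1) They give a small fraction of support errors, not exact recovery. They do not estimate amplitudes: with $n\ll S$, even the genie-aided filter sees only $n$ combinations of the $S$ new innovations in each frame.
2) They assume one uniformly random swap per epoch, at known times.
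3) For $\phi<1$, the threshold lies between $n_*$ and $2^{1/4}n_*$. Its exact value is not determined here.

## Appendix

### A. Some Useful Facts

*Fact 1* [13]. Let $B$ be symmetric and $g$ standard Gaussian. If $2|\lambda|\|B\|<1$, then
$$\log\mathbb Ee^{\lambda(g'Bg-\operatorname{tr}B)}\le\frac{\lambda^2\|B\|_F^2}{1-2|\lambda|\|B\|}.$$
Hence $g'Bg-\operatorname{tr}B\le2\|B\|_F\sqrt x+2\|B\|x$ with probability at least $1-e^{-x}$. If $B$ has zero diagonal, both statements also hold for uniform signs. To see this, replace one coordinate at a time and use $\cosh z\le e^{z^2/2}$.

*Fact 2* [14, Theorem 4.6.1]. For $q$ independent uniform sign vectors in $\mathbb R^n$, we have $\|\sum_j\xi_j\xi_j'\|\le(\sqrt q+C\sqrt n)^2$ with probability at least $1-2e^{-n}$.

*Fact 3* (matrix Bernstein inequality [15], valid without replacement by [16]). Let $B_1,\dots,B_m$ be $n\times n$ matrices with $0\le B_i\le\rho I$ and $\frac qm\sum_iB_i\le I$. For a uniform $q$-subset $T$ and $0<\theta\le1$,
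$$\Pr\Big(\Big\|\sum_{i\in T}B_i-\frac qm\sum_iB_i\Big\|>\theta\Big)\le2ne^{-\theta^2/(3\rho)} .$$

*Fact 4.* For any reference law $Q$, we have $\mathcal I(U;V)\le\mathbb E\,\mathrm{KL}(P_{V|U}\|Q)$. The Donsker–Varadhan inequality gives $\mathbb Ef(U,V)\le\mathcal I(U;V)+\log\mathbb E_\otimes e^{f(U,V)}$, where $\mathbb E_\otimes$ uses the product of the marginals.

*Fact 5.* If $\Lambda\ge\zeta I$ and $\zeta I\le\hat\Lambda\le I$, with $\zeta>0$, then
$$\mathrm{KL}\big(\mathcal N(0,\Lambda)\,\|\,\mathcal N(0,\hat\Lambda)\big)\le\|\Lambda-\hat\Lambda\|_F^2/(4\zeta^3).$$
Indeed, each eigenvalue $x$ of $\hat\Lambda^{-1/2}\Lambda\hat\Lambda^{-1/2}$ is at least $\zeta$, so it contributes $\frac12(x-1-\log x)\le(x-1)^2/(4\zeta)$.

### B. Proof of Lemma 1

By convexity we may take $z_j=\pm1$. Fix $D$, $D^\circ$ and signs $z$ on both sets, and write $B_D=\sum_{j\in D}z_jb_j$. This matrix has zero diagonal, so
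$$n_1\langle B_{D^\circ},B_D\rangle=\sum_{i\in D^\circ}z_i\,\xi_i'B_D\xi_i .$$
Given $B_D$, the right side is a quadratic form in independent signs. Its Frobenius norm is at most $\sqrt q\|B_D\|_F$ and its spectral norm is at most $\|B_D\|_F$.

Apply Fact 1 with $x=5q\log m$. There are at most $(2m+1)^{2q}$ pairs of signed sets. So with probability $1-o(1)$, for all $q$ and all such pairs,
$$\langle B_{D^\circ},B_D\rangle\le C_1\|B_D\|_F\,q\log m/n_1 . \tag{11}$$

Let $\Phi$ be the largest $\|B_D\|_F$ over signed sets of size at most $q$. Split a maximizing set into $D_1,D_2$ by fair coin tosses. Then
$$\Phi^2\le q+4\,\mathbb E\langle B_{D_1},B_{D_2}\rangle\le q+4C_1\Phi\,q\log m/n_1 .$$
Since $\sqrt q\log m\le n_1$, this gives $\Phi\le(1+4C_1)\sqrt q$. Substitute into (11), and choose the signs on $D^\circ$ to produce absolute values. ∎

### C. Proof of Lemma 2

We have $\langle b_i,b_j\rangle=(\xi_i'\xi_j/n_1)^2-1/n_1$. Lemma 1 with $q=1$ therefore gives $(\xi_i'\xi_j/n_1)^2=O(\log m/n)=o(1)$ for $i\ne j$.

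Condition on the supports, and let $i$ be the index deleted at epoch $e$. On the main rows, the rescaled residual is $r_{ed}=-x\sqrt{u_i/n_1}\,\xi_i+z$. Here $x$ is the deleted value divided by $\sigma_{sys}$, and $z$ is centered Gaussian.

Each $\xi_j'z/\sqrt{n_1}$ has variance $O(S\log m/n)$. Except with probability $1/m$, all of them are $O(\sqrt{S/n}\,\log m)$. In that case $\hat\imath_e\ne i$ requires $|x|=O(\sqrt{S/n}\,\log m)$.

If $i$ has been active for $\tau$ epochs, then $x$ is Gaussian with variance at least $\tau(d-1)$. For $j<S\le e$ we have $\Pr(\tau=j)\le1/S$, so $\mathbb E\tau^{-1/2}\le3/\sqrt S$. Bounding the Gaussian density by its maximum gives
$$\Pr(\hat\imath_e\ne i)=O\big(\log m/\sqrt{nd}\big)+1/m .$$
This is $o(1/\log^2m)$, because (3) gives $n\gtrsim\log^{6.5}m$. ∎

### D. Proof of Lemma 3

Fix a block. In Steps 1–5, probabilities include the draw of $A$. Let $\Gamma$ be the set of indices with an event in $\mathcal J$, so $|\Gamma|\le2|\mathcal J|=O(k)$. A test $(\ell,s)$ sees only events in $\mathcal J_{\ell+1}$. In particular, $\beta_i=0$ for $i\notin\Gamma$.

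*Step 1: an ideal run.* For $0\le\ell\le L^2$, let $T^*_\ell$ contain:

- the indices truly deleted in $\mathcal J$, if $\phi=1$;
- every $j\in\Gamma$ with $c_j>\ell$ that meets the pilot condition in a test of its own class.

For $i\notin T^*_\ell$ of class $\ell$, let $X_i^*$ be (9) with $T^*_\ell$ in place of $T$. Put $\gamma_j=\beta_j-\hat\beta_j\mathbf 1\{j\in T^*_\ell\}$. Then
$$X_i^*=\Big(1-\frac1{n_1}\Big)\beta_i+\frac{\eta_i}{u_i},\qquad \eta_i=\sum_{j\ne i}\gamma_ju_j\langle b_i,b_j\rangle+\langle b_i,\Xi\rangle .$$
Let $\mathcal F$ be generated by the supports, the classes and the pilot quantities. The numbers $\gamma_j\in[-2,2]$ are $\mathcal F$-measurable. The vectors $\xi_j$, the main-frame innovations and the main-row noise are independent of $\mathcal F$.

*Step 2: a moment generating function.* Let $\mathcal A$ be the event that
$$\Big\|\sum_{j\in N[e]}u_j\xi_j\xi_j'\Big\|\le(1+3/L)S\quad\text{for all }e\in\mathcal J.$$
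The union of these supports has size $(1+o(1))S$, and $n=o(S)$. Apply the law of large numbers and Fact 2 to each class in this union. With (6), this gives $\Pr(\mathcal A)\to1$.

Condition on $\mathcal F$ and on all $\xi_j$, and suppose $\mathcal A$ holds. The stacked main residuals are Gaussian. Their covariance has norm at most $(1+3/L)S/n_1+O(1)$, where the last term covers the observation noise in (5).

The variable $\langle b_i,\Xi\rangle$ is a centered quadratic form in these residuals, with diagonal blocks $h_\ell(e-s)b_i/d_1$. Write it in standard Gaussian coordinates. By (7), its matrix has spectral norm $O(1/(n\sqrt d))$ and squared Frobenius norm at most
$$(1+O(1/L))\,\frac{S^2}{n^2dW_\ell}=(1+O(1/L))\,\frac{k^2}{n^2W_\ell}.$$
Apply Fact 1 to this form. The resulting bound does not depend on the $\xi_j$, so we may then drop the indicator of $\mathcal A$.

Given $\xi_i$, the variables $\langle b_i,b_j\rangle=\xi_j'b_i\xi_j/n_1$ are independent, and Fact 1 applies to each. For $\lambda=O(\log m)=o(n)$ and large $m$, we obtain
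$$\mathbb E\big[e^{\lambda\eta_i}\mathbf 1_{\mathcal A}\mid\mathcal F\big]\le\exp\Big\{(1+O(1/L))\frac{\lambda^2}{n^2}\Big(\sum_j\gamma_j^2u_j^2+\frac{k^2}{W_\ell}\Big)\Big\}. \tag{12}$$

*Step 3: accuracy of the pilot.* The same computation applies to $p_j$, for any index $j$ and any test. Here we condition only on supports and classes, take $\gamma=\beta$, and use the pilot version $\tilde{\mathcal A}$ of $\mathcal A$.

The pilot has a fixed positive fraction of the rows and frames. The exponent in (12) is therefore $O(\lambda^2k/n^2)=O(\lambda^2/\log m)$. For each fixed $x>0$, Chernoff's inequality gives
$$\Pr\big(|p_j-\beta_j|>x,\ \tilde{\mathcal A}\ \big|\ \text{supports, classes}\big)\le m^{-\Omega(1)} . \tag{13}$$

*Step 4: the remaining interference.* Fix a test $(\ell,s)$. Every index with $\gamma_j\ne0$ belongs to one of four groups.

- Members of $T^*_\ell$. By (13) and clipping, their contribution to $\sum_j\gamma_j^2u_j^2$ has mean $o(k)$.
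- Indices with several events in $\mathcal J$. By (4), their expected number is $O(k^2/S)=o(k)$.
- Other indices of class above $\ell$. Such an index has one event, which lies in $\mathcal J_{\ell+1}\subset\mathcal J_{c_j}$. It is not in $T^*_\ell$, so by (10) its pilot erred by more than $1/L$. By (13), their expected number is $o(k)$.
- Other indices of class at most $\ell$. Each has one event, which is an addition if $\phi=1$. There are at most $\chi$ such events per epoch.

The classes are independent of each other and of the supports. We can thus bound the last group by (6), (7) and Chebyshev's inequality. With probability $1-o(1)$, for all $O(1)$ tests,
$$\sum_j\gamma_j^2u_j^2\le(1+2/L)\,\tfrac29\,\chi\,u(\ell)^4W_\ell . \tag{14}$$

*Step 5: mistakes of the ideal run.* The choice of $W_\ell$ gives
$$\tfrac29\chi u(\ell)^4W_\ell+\frac{k^2}{W_\ell}=\frac\kappa4\sqrt\chi\,k\,u(\ell)^2 .$$
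On the $\mathcal F$-measurable event (14), inequality (12) and the choice of $n$ give, for each fixed $x>0$,
$$\Pr\big(|X_i^*-\beta_i|\ge x,\ \mathcal A\mid\mathcal F\big)\le2\,(k/m)^{(1-O(1/L))(1+\epsilon)x^2}. \tag{15}$$
Choose $L$ so that the exponent exceeds $1+\epsilon/2$ at $x=1-6/L$.

Call $i$ *bad* if one of the following occurs in a test of its own class:

- $i\notin\Gamma$ and $|X_i^*|\ge1-6/L$;
- $i\in\Gamma$ and $|p_i-\beta_i|>1/L$;
- $i\in\Gamma\setminus T^*_{c_i}$ and $|X_i^*-\beta_i|>1/L$.

By (13) and (15), the expected number of bad indices on $\mathcal A$, $\tilde{\mathcal A}$ and (14) is at most $k\,m^{-\Omega(1)}$. Put $q_0=\lceil k/\log^2m\rceil$. With probability $1-o(1)$ there are at most $q_0$ bad indices.

The number of bad indices depends only on $A$, the supports and the clean residuals. The support chain is stationary, so the law of this number given $A$ is the same for every block. By Markov's inequality, for all but an $o(1)$ fraction of matrices it exceeds $q_0$ with conditional probability $o(1)$.

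Fix such a matrix that also satisfies Lemma 1. By Lemma 2, with probability $1-o(1)$ the block has at most $q_0$ bad indices and at most $q_0$ wrong deletion estimates. Call the block *good* in that case.

*Step 6: the actual run.* In a good block, let $\mathcal E$ initially contain the bad indices, together with the true and the reported index of every wrong deletion estimate. We maintain that, at the start of stage $\ell$,
$$T\triangle T^*_\ell\subset\mathcal E,\qquad |\mathcal E|=O(q_0).$$
For a tested index $i\notin\mathcal E$,
$$X_i-X_i^*=\frac1{u_i}\sum_{j\in T\triangle T_\ell^*}\pm\hat\beta_ju_j\langle b_i,b_j\rangle .$$
Put $q=|\mathcal E|+1$. In one test, fewer than $q$ such indices can have $|X_i-X_i^*|>1/L$. Otherwise Lemma 1 would give $q/L=O(q^{3/2}\log m/n)=o(q)$. Add these indices to $\mathcal E$, for each of the $O(1)$ tests of the stage.

Consider any other tested index $i$. If $i\notin\Gamma$, then $|X_i|<1-5/L$, so $i$ is not reported. If $i\in\Gamma$ meets the pilot condition, then $|\beta_i|\ge1-3/L$ and $|X_i|\ge1-5/L$, so $i$ is reported. This preserves the invariant through the fixed number of stages. At the end $|T|\le|\Gamma|+o(k)$, so the safeguard does not act.

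Let $i\notin\mathcal E$. Its reports from step 1 of the algorithm are correct. Each of its reports from step 2 has the sign of $\beta_i\ne0$, so (8) gives claim 1. Claim 2 follows from step 1 for a deletion with $\phi=1$, and from (10) in all other cases.

In a block that is not good, let $\mathcal E$ consist of $\Gamma$ and all indices with a surviving report. The safeguard gives $|\mathcal E|=O(k)$, and both claims are vacuous. Altogether $\mathbb E[|\mathcal E|\mid A]=O(q_0)+o(k)=o(k)$. ∎

### E. Proof of Theorem 1

Let $t$ lie in epoch $E\ge(R+2)S$. The output uses $O(S/k)$ blocks. Their windows lie in $[E-RS-|\mathcal J|,E)\subset[S,\infty)$. Discard the following indices:

- those that are exceptional in one of these blocks;
- those with two events at distance at most $2|\mathcal J|$ in $[E-RS-2|\mathcal J|,E]$;
- those with an event within $2|\mathcal J|$ of $E-RS$ or of $E$.

By Lemma 3 and (4), the expected number discarded is $o(S)+O(k)=o(S)$.

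Suppose a remaining index has an event in $[E-RS,E]$, and let $e$ be the epoch of its last one. This event lies in $\mathcal J_1$ for one of the blocks in use, and it is the index's only event in that window. By Lemma 3 it is reported, with the correct sign and within $M$ of $e$. Any report of the opposite sign lies within $M$ of an event before $e-2|\mathcal J|$, so it is earlier. The index is therefore classified correctly.

A remaining index with no event in $[E-RS,E]$ has no report. It is misclassified only if it was active throughout that interval. The expected number of such indices is at most $S(1-1/S)^{RS}\le e^{-R}S$. All bounds are uniform in $t$. ∎

### F. Proof of Lemma 4

Maximize
$$\frac n{\theta m}\sum_i\log\omega_i-\log\det\Sigma$$
over $(0,1]^m$. The maximum is attained, because $\Sigma\ge\varrho I$ and the objective tends to $-\infty$ if any $\omega_i\to0$.

The derivative with respect to $\log\omega_i$ is $\frac nm(1/\theta-u_i)$. At the maximum it is nonnegative, and it is zero if $\omega_i<1$. Finally, $\frac1m\sum_iu_i=\frac1n\operatorname{tr}(I-\varrho\Sigma^{-1})\le1$. ∎

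### G. Proof of Lemma 5

Rescale so that $\sigma_{sys}=1$. All $o(1)$ terms below are uniform in $A$, $t$ and $p$. Put
$$J_0=\min\big(\lfloor\theta S\rfloor,\lceil k\log^2m\rceil\big),\qquad K=\lfloor\theta S/J_0\rfloor,\qquad J=KJ_0\in[\theta S/2,\theta S].$$
Let $t$ lie in epoch $E$. The *period* consists of epochs $E-J+1,\dots,E$. Divide it into $K$ consecutive *segments* of $J_0$ epochs.

Given the noise before the period, the stacked vectors $w_t-\phi w_{t-1}$ of the period have a nonsingular covariance. Let $\varrho$ be its smallest eigenvalue. These vectors are then white noise of variance $\varrho$ plus an independent remainder.

Apply Lemma 4 and set $B_i=\omega_i\Sigma^{-1/2}a_ia_i'\Sigma^{-1/2}$. Then
$$\|B_i\|=\|B_i\|_F=\frac{nu_i}S,\qquad \varrho\Sigma^{-1}+\frac Sm\sum_iB_i=I. \tag{16}$$

*Step 1: a genie.* Call an index *old* if it belongs to $N[E-J]$ and is not deleted in the period. Call $i$ *hidden* if $i\le pm$ and its only event in the period is an addition. Hidden indices have $\omega_i=1$.

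Each added index is marginally uniform. It is later deleted within the period with probability at most $J/S$. It had an earlier event in the period with probability at most $J/(m-S)$. Hence
$$\mathbb E\,\#\{\text{hidden indices}\}\ge J(p-\theta-o(1)). \tag{17}$$

The genie reveals $\mathcal G$, which consists of $N[E-J]$ and all events of the period, with the identities of the hidden indices masked. Let $V=(V_1,\dots,V_K)$ list these identities in time order, grouped by segment.

All support paths from $N[E-J]$ are equally likely. So, given $\mathcal G$, the list $V$ is a uniform sample without replacement from the set $U$ of indices $i\le pm$ that do not appear in $\mathcal G$. For large $m$, we have $|U|\ge pm-2S$ and $|U|-J\ge\theta m$.

Given its size, which is at least $(1-\theta)S$, the old set is uniformly distributed. The same is true of the set of indices whose only event is an addition, which has size at most $\theta S$. Since $S/n\gtrsim\log^5m$, Fact 3 and (16) show that each of
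$$\varrho\Sigma^{-1}+\sum_{i\text{ old}}B_i\ge(1-2\theta)I, \tag{18}$$
$$\sum_{i\text{ hidden}}B_i\le2\theta I \tag{19}$$
fails with probability smaller than every fixed negative power of $m$. The event (18) is determined by $\mathcal G$.

*Step 2: a stronger experiment.* For each segment $b$, define data $Y_b$ as follows. In every frame from the start of segment $b$ to the end of the period, take the contribution of the indices in $V_b$ to $\Sigma^{-1/2}r_t$. Add independent white noise, of variance $1-3\theta$ inside segment $b$ and of variance $\theta/K$ afterwards. Given $\mathcal G$ and $V$, the $Y_b$ are independent, and $Y_b$ depends on $V$ only through $V_b$.

On (18), the true observations can be simulated from $\mathcal G$ and $Y=(Y_b)$. Summing the $Y_b$ frame by frame gives the hidden contribution plus white noise of variance at most $1-2\theta$. In the true whitened residuals, the old indices and the $\varrho$-part of the noise contribute independent Gaussian vectors whose covariance is at least $(1-2\theta)I$. We can add the missing noise.

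Everything else, including the past, is independent of $V$ and $Y$ given $\mathcal G$, and can be sampled. So on (18) we may treat $\hat N_t$ as a randomized function of $(\mathcal G,Y)$.

*Step 3: a Kalman filter bounds the information.* We claim that
$$\mathcal I(V;Y\mid\mathcal G)\le J\Big[(1+o(1))\frac{n^2\sqrt{\mu_p}}{4k(1-3\theta)^3}+O(1)\Big]. \tag{20}$$
By Fact 4, it suffices to construct a reference law for each $Y_b$.

Consider first the frames inside segment $b$. Let $\Delta_e$ be the sum of $B_i$ over the hidden indices added in this segment up to epoch $e$. Put $\bar\Delta_e=\mathbb E[\Delta_e\mid\mathcal G]$. Let $O_e$ be the empirical second moment of $Y_b$ over the $d-1$ clean frames of epoch $e$, minus $(1-3\theta)I+\bar\Delta_e$. Set $O_e=0$ before the segment.

With gain $\alpha=\sqrt{\mu_p}/k=o(1)$, predict $\Delta_e$ by
$$F_e=\bar\Delta_e+\alpha\sum_{j\ge1}(1-\alpha)^{j-1}O_{e-j}.$$
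Let $\bar B$ be the average of $B_i$ over $U$, and let $e_i$ be the epoch at which $i$ is added. Then
$$\Delta_e-F_e=\sum_{i\in V_b:\ e_i\le e}(1-\alpha)^{e-e_i}(B_i-\bar B)\ -\ (\text{sampling noise}).$$

In the sum, the cross terms have nonpositive expectation, because the sampling is without replacement. The average of $\|B_i\|_F^2$ over $U$ is at most $(1+o(1))(n/S)^2\mu_p/p$. Each epoch has a hidden addition with probability at most $p$. The sum therefore has mean square at most $(1+o(1))(n/S)^2\mu_p/(2\alpha)$.

Given $\mathcal G$ and $V$, the sampling noise is centered and independent across epochs. On (19), the covariance of a clean frame is at most $I$, so the noise in $O_e$ has mean square at most $(n^2+n)/(d-1)$. The squared filter weights sum to at most $\alpha/(2-\alpha)$. Using $S^2=k^2d$, we get
$$\mathbb E\big[\|\Delta_e-F_e\|_F^2\,\mathbf 1_{(19)}\big]\le(1+o(1))\Big(\frac{n^2\mu_p}{2\alpha S^2}+\frac{n^2\alpha}{2d}\Big)=(1+o(1))\frac{n^2\sqrt{\mu_p}}{kd}.$$

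Let $\hat\Delta_e$ be the Frobenius projection of $F_e$ onto $\{\Delta:0\le\Delta\le2\theta I\}$. On (19), projection does not increase the error. Off (19), the error $\|\Delta_e-\hat\Delta_e\|_F$ is at most $2n$, which contributes negligibly.

For the frames of epoch $e$, use the reference law $\mathcal N(0,(1-3\theta)I+\hat\Delta_e)$. It depends only on $\mathcal G$ and earlier epochs. The true covariance is $(1-3\theta)I+\Delta_e$, except that the first frame may have an extra term $(\sigma_{sys,0}^2-1)B_i$ of norm $o(1)$. By Fact 5, the epoch costs at most
$$\frac{(d+1)\|\Delta_e-\hat\Delta_e\|_F^2+o(1)}{4(1-3\theta)^3}.$$
Taking expectations gives the main term of (20).

Frames after the segment exist only if $K>1$, and then $J_0\ge k\log^2m$. There are at most $Jd\le m^3$ of them. Given $V_b$, they are i.i.d. $\mathcal N(0,\frac\theta KI+\Delta)$, where the segment total $\Delta$ satisfies $0\le\Delta\le nI$.

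Take an $m^{-10}$-net of this set of matrices in Frobenius norm. Its log-cardinality is $O(n^2\log m)$. As reference, use the uniform mixture of the corresponding product laws. By Fact 5, rescaled by $n+1$ and with $\zeta=m^{-2}$, the nearest net point has total divergence $o(1)$. The mixture therefore costs $O(n^2\log m)=O(J_0)$ per segment. This proves (20).

*Step 4: tracking needs information.* Draw $V^*$ from the posterior of $V$ given $(\mathcal G,Y)$, independently of everything else. On (18), the pairs $(\hat N_t,V)$ and $(\hat N_t,V^*)$ have the same law.

By the triangle inequality, the expected number of entries of $V$ that are missing from $V^*$ is at most $\mathbb E|\hat N_t\triangle N_t|+o(1)\le\theta J+o(1)$. Let $Q_{=}$ count the indices that $V$ and $V^*$ place in the same segment. Let $Q_{\ne}$ count those that they place in different segments. By (17),
$$\mathbb EQ_=+\mathbb EQ_{\ne}\ge J(p-2\theta-o(1)). \tag{21}$$

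We first show that $\mathbb EQ_{\ne}=o(J)$. Condition on $\mathcal G$, and split the segments into two families $\mathsf L$ and $\mathsf R$. Then
$$\begin{aligned}\mathcal I(V_{\mathsf L};V^*_{\mathsf R})&\le\mathcal I(V_{\mathsf L};Y_{\mathsf R})+\mathcal I(Y_{\mathsf L};V^*_{\mathsf R}\mid Y_{\mathsf R})\\&=\mathcal I(V_{\mathsf L};Y_{\mathsf R})+\mathcal I(Y_{\mathsf L};V_{\mathsf R}\mid Y_{\mathsf R})\\&\le2\,\mathcal I(V_{\mathsf L};V_{\mathsf R})\le2J\log\frac{|U|}{|U|-J}=o(J).\end{aligned}$$
The first line uses the Markov chain $V-Y-V^*$. The second uses that $(Y,V^*)$ and $(Y,V)$ have the same law. The third uses the chain $Y_{\mathsf L}-V_{\mathsf L}-V_{\mathsf R}-Y_{\mathsf R}$.

Under the product of the marginals, each successive entry of $V_{\mathsf L}$ falls in $V^*_{\mathsf R}$ with conditional probability at most $J/(\theta m)$. Fact 4 gives
$$\mathbb E|V_{\mathsf L}\cap V^*_{\mathsf R}|\le o(J)+2J^2/(\theta m)=o(J).$$
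A uniformly random split counts each index of $Q_{\ne}$ with probability $1/4$. Hence $\mathbb EQ_{\ne}=o(J)$.

Similarly, under the product of the marginals of $V$ and $V^*$, each successive entry of $V_b$ falls in $V_b^*$ with conditional probability at most $J_0/(\theta m)$. Thus $\mathbb E_\otimes(m/J_0)^{Q_=}\le(1+1/\theta)^J$. Fact 4 and data processing give
$$\log(m/J_0)\,\mathbb EQ_=\le\mathcal I(V;Y\mid\mathcal G)+O(J).$$

Finally, $\log(m/J_0)\ge(1-o(1))\log(m/k)$ and $n^2\le(1-\epsilon)\kappa k\log(m/k)$. Combining these with (20) and (21) yields
$$p-2\theta-o(1)\le(1+o(1))\sqrt{\mu_p}/a .$$
For large $m$ this implies $\sqrt{\mu_p}\ge a(p-3\theta)$. ∎

### H. Proof of Theorem 2

By appending zero rows, we may assume $n=\lfloor\sqrt{1-\epsilon}\,n_*\rfloor$. Suppose the error is below $\epsilon^2S/512=\theta^2S/2$. Put
$$f(x)=u_{\lceil xm\rceil},\qquad g(x)=2a^2(x-3\theta)_+ .$$
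By Lemma 5, $\int_0^p(g-f^2)\le0$ for every $p\le1-\theta$. The function $1/(2f)$ is positive and nonincreasing. Summation by parts therefore gives
$$\int_0^{1-\theta}\frac{g-f^2}{2f}\le0 .$$
Concavity of the square root gives $\sqrt g\le f+(g-f^2)/(2f)$. Together with Lemma 4,
$$1\ge\int_0^{1-\theta}f\ge\int_0^{1-\theta}\sqrt g=\frac{2\sqrt2}3\,a\,(1-4\theta)^{3/2}=\frac{(1-3\theta)^3(1-4\theta)^{3/2}}{1-\epsilon}\ge\frac{1-15\theta}{1-16\theta}>1 .$$
This is a contradiction. ∎
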